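# The XEU Representation Theorem – A Shorter Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Fargier and Pomeret-Coquot [2024] showed that, on finite state spaces, the decision rules satisfying restricted uniformity can be represented by their algebraic expected utility, XEU. We give a shorter proof, in which the operators are chosen so that the XEU of an act *is* the capacity that the act induces on utilities. No order property of the utility or plausibility scale is used. As in the original proof, the relation that compares scores may depend on the decision problem. We show that this dependence cannot be avoided in general, and that it disappears when restricted uniformity also holds across problems.

## 1 INTRODUCTION

Algebraic decision theory seeks a single formula of which the various rules for decision under uncertainty are instances. Building on the plausibility measures of Friedman and Halpern [1995], Chu and Halpern [2003, 2004] proposed such a formula, Generalized Expected Utility (GEU), and characterized the rules it represents. The Choquet integral is not one of them. Fargier and Pomeret-Coquot [2024] went further with XEU, a formula based on mass functions. Their main result (Theorem 4 of their paper) is that every rule satisfying *restricted uniformity* has an XEU-representation.

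Their proof, the only one we know of, takes a detour. The score of an act is first made into a list of masses and sets of utilities. A decoding map then rebuilds from this list the capacity induced by the act, and the rule is applied to the result.

The present paper removes the encoding and the decoding. When scores are set-functions added pointwise, the XEU sum evaluated at a set of utilities is just the sum that defines a mass function. The score is therefore the induced capacity itself, and the theorem follows at once.

One quantifier needs care. The original definition of a representation asks for one expectation domain for all decision problems, whereas the original proof fixes a problem and builds a domain for it, as Chu and Halpern [2004] do. We prove the theorem in the latter sense, with no additional hypothesis (Theorem 1). In the former sense the statement is false (Proposition 2), but it becomes true when its hypothesis is also read across problems (Theorem 2).

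Section 2 recalls the framework and the earlier proof. Section 3 presents the construction and the representation theorem. Section 4 deals with several problems at once. The proofs, which rely on no earlier result, are gathered in the Appendix.

## 2 BACKGROUND AND MOTIVATIONS

The notions of this section are those of Fargier and Pomeret-Coquot [2024].

### 2.1 DECISION PROBLEMS AND DECISION RULES

**Definition 1** (Decision problem). *A decision problem $\mathcal D$ consists of:*

- *finite sets $\Omega$ of states and $\mathbb X$ of outcomes, and a set $\mathbb A$ of acts $\chi:\Omega\to\mathbb X$;*
- *a set $U$ with a reflexive relation, and a utility function $u:\mathbb X\to U$;*
- *a partially ordered set $W$ with least element $\bot$ and greatest element $\top$, and a capacity, i.e. a monotone map $\mu:2^\Omega\to W$ with $\mu(\emptyset)=\bot$ and $\mu(\Omega)=\top$.*

We call $U$ and $W$ the *scales* of $\mathcal D$.

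**Definition 2** (Decision rule). *A decision rule $\mathbf v$ gives a value $\mathbf v_{\mathcal D}(\chi)$ to each act $\chi$ of each problem $\mathcal D$ in a set $\mathrm{Dom}(\mathbf v)$. Values are compared by a reflexive relation $\succeq^{\mathbf v}$.*

The capacity *induced* by an act $\chi$ maps each set $C$ of utility degrees to

$$\mu_\chi(C)=\mu(\{\omega\mid u(\chi(\omega))\in C\}).$$

**Definition 3** (Restricted uniformity). *A rule $\mathbf v$ satisfies restricted uniformity iff, for each $\mathcal D\in\mathrm{Dom}(\mathbf v)$ and all acts $\chi_1,\chi_2,\chi_1',\chi_2'$ of $\mathcal D$ with $\mu_{\chi_1}=\mu_{\chi_1'}$ and $\mu_{\chi_2}=\mu_{\chi_2'}$,*

$$\mathbf v_{\mathcal D}(\chi_1)\succeq^{\mathbf v}\mathbf v_{\mathcal D}(\chi_2)\iff \mathbf v_{\mathcal D}(\chi_1')\succeq^{\mathbf v}\mathbf v_{\mathcal D}(\chi_2').$$

### 2.2 THE XEU DECISION RULE

**Definition 4** (Extended expectation domain). *An extended expectation domain is a tuple $E=(U^*,W^*,V^*,\boxplus,\mathbf f,\oplus,\otimes)$ in which:*

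- *$U^*$ and $V^*$ carry reflexive relations, and $W^*$ a partial order;*
- *$(W^*,\boxplus)$ is a commutative monoid, with neutral element $0_\boxplus$;*
- *$\mathbf f$ maps multisets of elements of $U^*$ to $U^*$, and maps each one-element multiset to its element;*
- *$\oplus$ is an associative and commutative operator on $V^*$;*
- *$\otimes$ maps $W^*\times U^*$ to $V^*$.*

The element $0_\boxplus$ is not required to be $\bot$.

**Definition 5** (Mass function and XEU). *Let $U\subseteq U^*$ and $W\subseteq W^*$. A mass function of $\mu$ is a map $m:2^\Omega\to W^*$ such that*

$$\mu(A)=\mathop{\boxplus}_{B\subseteq A}m(B)\qquad\text{for all }A\subseteq\Omega.\tag{1}$$

*Writing $u(\chi(B))$ for the multiset of utilities that $\chi$ yields on $B$, the XEU of $\chi$ is*

$$\mathrm{XEU}^E_{\mathcal D}(\chi)=\bigoplus_{B\subseteq\Omega}m(B)\otimes\mathbf f(u(\chi(B))).$$

When $\mu$ has several mass functions, the original definition minimizes over them. In our construction there is exactly one.

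**Definition 6** (XEU-representation). *$E$ represents $\mathbf v$ on $\mathcal D$ iff, for all acts $\chi,\chi'$ of $\mathcal D$,*

$$\mathbf v_{\mathcal D}(\chi)\succeq^{\mathbf v}\mathbf v_{\mathcal D}(\chi')\iff \mathrm{XEU}^E_{\mathcal D}(\chi)\succeq^{V^*}\mathrm{XEU}^E_{\mathcal D}(\chi').$$

### 2.3 EARLIER CONSTRUCTIONS

To represent an arbitrary preference relation by GEU, Chu and Halpern [2003, Theorem 3.1] make each act its own expected utility. They then read the preference as a relation on scores, and complete it by equality. We follow this plan, with induced capacities in place of acts.

Fargier and Pomeret-Coquot [2024] take $W^*=W$ and $\boxplus=\max$, and let $U^*$ consist of sets of utilities. A score is a set $X$ of pairs $(w,S)$, accumulated by a union that discards the pairs with $w=\bot$. Scores are compared after being decoded by

$$X\longmapsto\big(C\mapsto\max\{w\mid (w,S)\in X,\ S\subseteq C\}\big).$$

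One must then compute the set of pairs of an act $\chi$ and check that it decodes to $\mu_\chi$. As written, the argument takes maxima in $W$ and minima in $U$, whose existence Definition 1 does not guarantee.

We keep two of their ideas: using sets of utilities as elements of $U^*$, and transferring the rule to induced capacities. The sets of pairs, the decoding map, and the maxima and minima all disappear.

## 3 THE REPRESENTATION THEOREM – A SHORTER PATH

### 3.1 THE INDUCED CAPACITY AS AN XEU

A reflexive relation on a set can be *extended by equality* to a superset, by relating each new element to itself only. The extension is reflexive, and it is a partial order if the initial relation is one.

**Definition 7** (Canonical domain). *Let $U$ be a set with a reflexive relation and $W$ a partially ordered set. The canonical domain over $U$ and $W$ is given by:*

- *$U^*=2^U$, each $x\in U$ being identified with $\{x\}$, and $\mathbf f$ is the union;*
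- *$W^*=\mathbb Z^W$, each $w\in W$ being identified with the indicator function of $\{w\}$, and $\boxplus$ is the addition $+$ of this group;*
- *$V^*$ is the set of functions $2^U\to W^*$, and $\oplus$ is pointwise addition;*
- *$w\otimes S$ is the function*

$$(w\otimes S)(C)=\begin{cases}w&\text{if }S\subseteq C,\\ 0_\boxplus&\text{otherwise.}\end{cases}$$

*The relations of $U$ and $W$ are extended by equality to $U^*$ and $W^*$. The relation on $V^*$ is left as a parameter.*

The group $\mathbb Z^W$ only serves to let us add and subtract plausibility degrees formally. Since $W\subseteq W^*$, induced capacities are elements of $V^*$.

**Proposition 1.** *For any reflexive relation on $V^*$, the canonical domain $E$ is an extended expectation domain. In any problem $\mathcal D$ whose scales are included in $U$ and $W$, the capacity has exactly one mass function, and every act satisfies*

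$$\mathrm{XEU}^E_{\mathcal D}(\chi)=\mu_\chi .$$

For real-valued capacities this identity is classical. The function $1\otimes S$ is the unanimity game of $S$ [Shapley, 1953], and the coefficients of a capacity on these games are its Möbius masses [Rota, 1964, Shafer, 1976, Gilboa and Schmeidler, 1994]. Carrying masses along a map goes back to Dempster [1967]. Group-valued masses appear in Fargier and Pomeret-Coquot [2024, Definition 19], although their proof of the representation theorem does not use them. Our observation is that this expansion is itself an XEU, on arbitrary scales.

**Example 1.** *Let $W=\{\bot,a,b,\top\}$ with $a$ and $b$ incomparable, $\Omega=\{\omega_1,\omega_2\}$, $\mu(\{\omega_1\})=a$ and $\mu(\{\omega_2\})=b$. Let $\chi$ yield utility $x$ in $\omega_1$ and $y\ne x$ in $\omega_2$. The terms of its XEU are listed in Table 1.*

| $B$ | $m(B)$ | $\mathbf f(u(\chi(B)))$ |
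|---|---|---|
| $\emptyset$ | $\bot$ | $\emptyset$ |
| $\{\omega_1\}$ | $a-\bot$ | $\{x\}$ |
| $\{\omega_2\}$ | $b-\bot$ | $\{y\}$ |
| $\Omega$ | $\top-a-b+\bot$ | $\{x,y\}$ |

Table 1: Formal masses on a partially ordered scale.

*Evaluating the XEU at $C$ amounts to adding the masses of the rows whose last entry is included in $C$. For $C=\emptyset,\{x\},\{y\},\{x,y\}$ we get $\bot,a,b,\top$, which are the values of $\mu_\chi$.*

### 3.2 REPRESENTING DECISION RULES

Restricted uniformity says that, within a problem, the rule compares acts through their induced capacities. By Proposition 1, it compares them through their XEU.

**Theorem 1** (after Fargier and Pomeret-Coquot [2024, Theorem 4]). *Let $\mathbf v$ satisfy restricted uniformity. For each $\mathcal D\in\mathrm{Dom}(\mathbf v)$, some extended expectation domain represents $\mathbf v$ on $\mathcal D$. It can be taken to be the canonical domain over the scales of $\mathcal D$, so that, for given scales, only the relation on $V^*$ depends on $\mathbf v$ and $\mathcal D$.*

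No general construction can use less informative scores. Indeed, the rule $\mathbf v_{\mathcal D}(\chi)=\mu_\chi$, with equality as $\succeq^{\mathbf v}$, satisfies restricted uniformity. Since $\succeq^{V^*}$ is reflexive, any representation of this rule must give different scores to acts with different induced capacities.

The choice of $\mathbb Z^W$ is inessential. The computation of the XEU in Proposition 1 uses only (1), so it holds for any commutative monoid containing $W$ and any mass function in it. For a totally ordered $W$, one may thus keep the original choice $W^*=W$, $\boxplus=\max$.

## 4 REPRESENTING A RULE ON SEVERAL PROBLEMS

The XEU of an act does not depend on which other acts are feasible. A rule may depend on them, and Definition 3 does not forbid this, since it looks at one problem at a time.

**Proposition 2.** *There is a rule $\mathbf v$ satisfying restricted uniformity, defined on two problems with the same scales, such that no extended expectation domain represents $\mathbf v$ on both.*

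A single domain therefore calls for some consistency between problems. It is enough to let the two pairs of acts in Definition 3 come from different problems.

**Definition 8** (Restricted uniformity across problems). *A rule $\mathbf v$ satisfies restricted uniformity across $\mathcal F\subseteq\mathrm{Dom}(\mathbf v)$ iff*

$$\mathbf v_{\mathcal D}(\chi_1)\succeq^{\mathbf v}\mathbf v_{\mathcal D}(\chi_2)\iff \mathbf v_{\mathcal D'}(\chi_1')\succeq^{\mathbf v}\mathbf v_{\mathcal D'}(\chi_2')$$

*whenever $\mathcal D,\mathcal D'\in\mathcal F$ and, for $i=1,2$, the act $\chi_i$ of $\mathcal D$ and the act $\chi_i'$ of $\mathcal D'$ induce capacities that agree on every set of utility degrees.*

**Theorem 2.** *If $\mathbf v$ satisfies restricted uniformity across $\mathcal F$, then a single extended expectation domain represents $\mathbf v$ on every problem of $\mathcal F$.*

Taking $\mathcal F=\{\mathcal D\}$ gives back the representation of Theorem 1. Taking $\mathcal F=\mathrm{Dom}(\mathbf v)$ gives a representation in the literal sense of Fargier and Pomeret-Coquot [2024, Definition 22].

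## 5 CONCLUSION

On finite state spaces, the XEU representation theorem comes down to one identity: in the canonical domain, the XEU of an act is its induced capacity. Restricted uniformity within each problem then yields a representation on each problem, and restricted uniformity across problems yields a common one.

As in the earlier constructions, the behavior of the decision maker is carried entirely by the relation on scores. A natural next question is which rules remain representable when scores must be real numbers with their usual order.

## A PROOFS FOR SECTION 3 (THE REPRESENTATION THEOREM – A SHORTER PATH)

**Proposition 1.** *For any reflexive relation on $V^*$, the canonical domain $E$ is an extended expectation domain. In any problem $\mathcal D$ whose scales are included in $U$ and $W$, the capacity has exactly one mass function, and every act satisfies $\mathrm{XEU}^E_{\mathcal D}(\chi)=\mu_\chi$.*

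*Proof.* Both $\boxplus$ and $\oplus$ are commutative group laws, and the union of a single set is that set, so Definition 4 is met. Equation (1) reads $m(A)=\mu(A)-\sum_{B\subsetneq A}m(B)$, which defines $m$ uniquely by induction on $|A|$.

Let $C\subseteq U$ and $A=\{\omega\mid u(\chi(\omega))\in C\}$. The set $\mathbf f(u(\chi(B)))=\{u(\chi(\omega))\mid\omega\in B\}$ is included in $C$ iff $B\subseteq A$. Hence

$$\mathrm{XEU}^E_{\mathcal D}(\chi)(C)=\sum_{B\subseteq A}m(B)=\mu(A)=\mu_\chi(C).\qquad\square$$

**Theorem 1.** *Let $\mathbf v$ satisfy restricted uniformity. For each $\mathcal D\in\mathrm{Dom}(\mathbf v)$, the canonical domain over the scales of $\mathcal D$, with a suitable relation on $V^*$, represents $\mathbf v$ on $\mathcal D$.*

*Proof.* On the subset $\{\mu_\chi\mid\chi\in\mathbb A\}$ of $V^*$, set

$$\mu_\chi\succeq^{V^*}\mu_{\chi'}\iff\mathbf v_{\mathcal D}(\chi)\succeq^{\mathbf v}\mathbf v_{\mathcal D}(\chi').$$

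This relation is well defined by restricted uniformity, and reflexive because $\succeq^{\mathbf v}$ is. Extend it by equality to $V^*$. By Proposition 1, the displayed equivalence is that of Definition 6. $\square$

## B PROOFS FOR SECTION 4 (REPRESENTING A RULE ON SEVERAL PROBLEMS)

**Proposition 2.** *There is a rule $\mathbf v$ satisfying restricted uniformity, defined on two problems with the same scales, such that no extended expectation domain represents $\mathbf v$ on both.*

*Proof.* Take two states with the uniform probability $\mu$, $W=[0,1]$, $\mathbb X=U=\{0,1,2\}$ and $u$ the identity. Consider the acts $\chi_1=(1,1)$, $\chi_2=(0,2)$ and $\chi_3=(0,0)$. Let $\mathcal D$ have the acts $\chi_1,\chi_2$, and let $\mathcal D'$ have all three. Let $\mathbf v_{\mathcal D}$ be the worst utility of an act and $\mathbf v_{\mathcal D'}$ its best utility, compared by $\ge$.

The three induced capacities take the values $0$, $1/2$ and $1$ at $\{0\}$. They are thus distinct, and restricted uniformity holds trivially.

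Now $\mathbf v_{\mathcal D}(\chi_1)\ge\mathbf v_{\mathcal D}(\chi_2)$ holds, while $\mathbf v_{\mathcal D'}(\chi_1)\ge\mathbf v_{\mathcal D'}(\chi_2)$ fails. For a given $E$, the XEU of an act $\chi$ depends only on $\mu$ and $u\circ\chi$, so $\chi_1$ and $\chi_2$ are compared in the same way in both problems. Hence $E$ cannot represent $\mathbf v$ on both. $\square$

**Theorem 2.** *If $\mathbf v$ satisfies restricted uniformity across $\mathcal F$, then a single extended expectation domain represents $\mathbf v$ on every problem of $\mathcal F$.*

*Proof.* Take the canonical domain over the common scales $U$ and $W$ of the problems of $\mathcal F$. If their scales differ, let $U$ and $W$ be the respective unions, ordered by equality; Definition 5 asks only for inclusions of sets.

Call a *witness* for $(p,q)\in V^*\times V^*$ a pair of acts $(\psi,\psi')$ of some $\mathcal D'\in\mathcal F$ that induce $p$ and $q$ and satisfy $\mathbf v_{\mathcal D'}(\psi)\succeq^{\mathbf v}\mathbf v_{\mathcal D'}(\psi')$. Set $p\succeq^{V^*}q$ iff $p=q$ or $(p,q)$ has a witness. This relation is reflexive.

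Let $\chi,\chi'$ be acts of $\mathcal D\in\mathcal F$. By Proposition 1, their scores are $\mu_\chi$ and $\mu_{\chi'}$. If $\mathbf v_{\mathcal D}(\chi)\succeq^{\mathbf v}\mathbf v_{\mathcal D}(\chi')$, then $(\chi,\chi')$ is a witness, so $\mu_\chi\succeq^{V^*}\mu_{\chi'}$. Conversely, if $\mu_\chi\succeq^{V^*}\mu_{\chi'}$, then $(\mu_\chi,\mu_{\chi'})$ has a witness: when the two capacities are equal, $(\chi,\chi)$ is one. Applying Definition 8 to this witness gives $\mathbf v_{\mathcal D}(\chi)\succeq^{\mathbf v}\mathbf v_{\mathcal D}(\chi')$. $\square$
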